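# Logarithmic Factors in the Oracle Complexity of Large-Scale Bilinear Problems: Spectahedra versus Block Lasso

Claude

*Autonomous unpublished manuscript*

*We study whether the logarithms of the dimension in the efficiency estimates of mirror prox are necessary. For bilinear saddle-point problems on products of high-dimensional Euclidean balls and $n\times n$ spectahedra, they are: when $\ln n\le t\le n^{1-\delta}$, no deterministic $t$-step first-order method improves the estimate by more than a factor $O(1/\delta)$. For $\ell_2$-fit on the nuclear norm ball with at least $2t+2$ measurements, the optimal deterministic rate is $\sqrt{\ln(n/t)}/t$, up to absolute constants, for $\ln n\le t\le n/\ln n$. For block Lasso with $k$ blocks the answer is the opposite: once $t$ exceeds a power of $\ln k$, accuracy $O(1/t)$ is attainable in $t$ oracle calls, with no logarithmic factor.*

## 1 Introduction

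Consider a bilinear saddle-point problem on a product of Euclidean balls and spectahedra. In $t$ steps, the mirror prox algorithm (MP) of Nemirovski (2004) solves it within accuracy
$$
\frac{O(1)}{t}\sum_{\mu,\nu}L_{\mu\nu}\sqrt{\Omega_\mu\Omega_\nu}.\tag{1}
$$
Here $L_{\mu\nu}$ bounds the coupling of two blocks, $\Omega_\mu=1$ for a ball, and $\Omega_\mu=\ln n$ for an $n\times n$ spectahedron. This is estimate (6.21) of Juditsky and Nemirovski (2011), referred to below as [JN]. Illustration I of [JN] applies it to
$$
\mathrm{Opt}=\min_{\|x\|\le1}\|Ax-b\|_2,\qquad b\in\mathbb R^m,\quad \|Ax\|_2\le\|x\|\ \ \forall x. \tag{2}
$$
The resulting rate is $\sqrt{\ln n}/t$ for the nuclear norm on $\mathbb R^{n\times n}$, and $\sqrt{\ln (k+1)}/t$ for the block norm $\sum_{i\le k}\|x^i\|_2$.

Both domains contain large Euclidean balls, so the factor $1/t$ cannot be improved (Nemirovski, 1992; Ouyang and Xu, 2021). This argument says nothing about the logarithms, which come from the distance-generating functions and could be mere artifacts of the method. We show that the two logarithms are of different nature. For deterministic methods, and with all Euclidean dimensions at least $2t+2$, our results are as follows.

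- Estimate (1) is optimal within a factor $O(1/\delta)$, for every number of blocks and every matrix $[L_{\mu\nu}]$, provided each spectahedron satisfies $\ln n\le t\le n^{1-\delta}$ and $t\le n^2/100$ (Theorem 1).
- For the nuclear norm and $t\le n^2/100$, the optimal rate in (2) is $t^{-1}\sqrt{\min[t,\ln(1+n/t)]}$. This holds up to absolute constants when $t\le n/\ln n$, and up to a factor $O(\ln^2n)$ otherwise (Corollary 9).
- For the block norm, the optimal rate in (2) is $1/t$ as soon as $\sqrt t\ge(1+\ln k)\ln(t+1)$ (Corollary 8). Thus MP is suboptimal there by a factor of order $\sqrt{\ln k}$.

The lower bound rests on the following observation. On a Euclidean ball, the largest common value of $T$ orthonormal linear forms is $T^{-1/2}$. In a space of matrices, one can give up a constant fraction of the dimension and pass to a subspace on which the forms chosen so far are nearly scalar, and then start afresh inside it. This can be done about $\ln(n/T)$ times, which raises the common value to $\sqrt{\ln(n/T)/T}$. The scalar parts are harmless, because the hard instance uses only differences of consecutive forms.

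Section 2 reduces the lower bound to a geometric property of the blocks, and Section 3 establishes this property. Section 4 contains the upper bounds. Earlier work is discussed in Section 5.

Throughout, $O(1)$'s are positive absolute constants. We write $\|\cdot\|_{\rm n}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the nuclear, spectral and Frobenius norms. Orthogonality of matrices refers to the Frobenius inner product. A *density* is a positive semidefinite matrix of trace 1.

## 2 The Lower Complexity Bound

### 2.1 Situation and Assumptions

Let $\Sigma_n$ be the set of all $n\times n$ densities, let $\Sigma_n^+=\mathrm{Conv}(\Sigma_n\cup\{0\})$, and let $\mathcal B_n$ be the unit nuclear norm ball in $\mathbb R^{n\times n}$. Each of these sets, equipped with $\|\cdot\|_{\rm n}$, is called a *matrix block* of size $n$. A *ball block* of size $n$ is the unit Euclidean ball in $\mathbb R^n$, equipped with $\|\cdot\|_2$.

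Let $\mathcal X$ and $\mathcal Y$ be products of blocks, indexed by $\mu$ and $\nu$ respectively. We consider the problems
$$
\mathrm{SadVal}=\min_{x\in\mathcal X}\Big[\overline\phi(x):=\max_{y\in\mathcal Y}\langle y,Ax-b\rangle\Big],
$$
where the blocks of $A$ satisfy $|\langle y^\nu,A_{\nu\mu}x^\mu\rangle|\le L_{\mu\nu}\|x^\mu\|\|y^\nu\|$.

A *$t$-step method* is a deterministic procedure which knows $\mathcal X$, $\mathcal Y$ and $[L_{\mu\nu}]$. It makes $t$ calls to an oracle which, given any pair $(x,y)$, feasible or not, returns $A^*y$ and $Ax-b$. It then outputs $x^t\in\mathcal X$. Its other computations are unrestricted.

We denote by $\mathrm{Risk}(t)$ the infimum, over $t$-step methods, of the worst-case value of $\overline\phi(x^t)-\mathrm{SadVal}$. A lower bound on this quantity also bounds the duality gap from below. Set
$$
\Lambda(n,t)=\min\,[\,t,\ \ln(1+n/t)\,].
$$

**Theorem 1.** *Assume that every ball block has size at least $2t+2$ and every matrix block has size $n_\ell\ge10\sqrt t$. Put $\Lambda_\ell=1$ for ball blocks and $\Lambda_\ell=\Lambda(n_\ell,t)$ for matrix blocks. Then*
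$$
\mathrm{Risk}(t)\ge\frac{O(1)}{t}\sum_{\mu,\nu}L_{\mu\nu}\sqrt{\Lambda_\mu\Lambda_\nu}.
$$
*The bound holds already for instances in which $Ax=b$ has a solution in $\mathcal X$.*

When $\ln n\le t\le n^{1-\delta}$, we have $\Lambda(n,t)\ge\delta\ln n$, so the theorem matches (1).

### 2.2 Chains

Let $\mathcal Z$ be a subset of a Euclidean space $E$ equipped with a norm $\|\cdot\|$. Consider a rule which receives points $z_1,\dots,z_T\in E$ one by one and, upon receiving $z_j$, selects a vector $u_j$ orthogonal to $z_1,\dots,z_j$. Write $\alpha_j(z)=\langle u_j,z\rangle$. We call the rule a *$(T,c)$-chain* for $\mathcal Z$ if, whatever the points, the following two properties hold.

**C.1.** There is $z_*\in\mathcal Z$ with $\alpha_1(z_*)=\dots=\alpha_T(z_*)=c$.

**C.2.** For every $z\in E$, the vector $\alpha(z)\in\mathbb R^T$ splits as $\alpha'+\alpha''$, where, with $\alpha''_{T+1}=0$,
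$$
\|\alpha'\|_2\le\|z\|,\qquad \sum_{j=1}^T|\alpha_j''-\alpha_{j+1}''|\le\|z\|.
$$

A ball block of size at least $2T$ has a $(T,T^{-1/2})$-chain: select the $u_j$ orthonormal and take $z_*=T^{-1/2}\sum_j u_j$.

Chains can be pulled back. Let $\mathcal J$ be a linear mapping of norm at most 1 with $\mathcal J\mathcal Z\supset\mathcal Z'$. Feeding the points $\mathcal Jz_j$ to a $(T,c)$-chain for $\mathcal Z'$ and selecting $\mathcal J^*u_j$, we get a $(T,c)$-chain for $\mathcal Z$. We use this with the mapping
$$
\mathcal J:\begin{bmatrix}u&v\\v^T&w\end{bmatrix}\mapsto 2v,\tag{3}
$$
which does not increase the nuclear norm and maps $\Sigma_{2n}$ onto $\mathcal B_n$.

**Lemma 2.** *Let $T=t+1$, and let each block $\ell$ have a $(T,c_\ell)$-chain. Then for every $t$-step method there is an instance with $Ax_*=b$ for some $x_*\in\mathcal X$ and*
$$
\overline\phi(x^t)-\mathrm{SadVal}\ge\tfrac17\sum_{\mu,\nu}L_{\mu\nu}c_\mu c_\nu .
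$$

*Proof.* Let $\alpha^\mu_j=\alpha_j^\mu(x^\mu)$ and $\beta^\nu_j=\beta_j^\nu(y^\nu)$ be the linear forms produced by the chains, and let $\alpha_0^\mu\equiv c_\mu$. The instance will be
$$
\phi(x,y)=\langle y,Ax-b\rangle=\frac17\sum_{\mu,\nu}L_{\mu\nu}\sum_{j=1}^T\beta_j^\nu\,(\alpha^\mu_{j-1}-\alpha^\mu_j).\tag{4}
$$

1°. We feed the blocks of the $\tau$th query to the chains as their $\tau$th points. All forms with indices $j\ge\tau$ will then vanish at this query. Consequently, the gradient of (4) there involves only the vectors selected at steps $1,\dots,\tau$, and we can answer the query consistently with all later selections. As the $T$th point we use $(x^t,0)$.

2°. We check that the instance is admissible. Take unit vectors in two blocks, and split their coordinate vectors $\alpha$ and $\beta$ according to C.2. Let $(D\alpha)_j=\alpha_{j-1}-\alpha_j$, now with $\alpha_0=0$. Then
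$$
\|D\alpha'\|_2\le2,\qquad\|D\alpha''\|_1\le2,\qquad\|\beta\|_\infty\le2,\qquad\|D^T\beta''\|_1\le1. \tag{5}
$$
Hence
$$
|\langle\beta,D\alpha\rangle|\le|\langle\beta,D\alpha''\rangle|+|\langle\beta',D\alpha'\rangle|+|\langle D^T\beta'',\alpha'\rangle|\le4+2+1=7.
$$

3°. Let $x_*,y_*$ be given by C.1. Then $\phi(x_*,\cdot)\equiv0$, so $Ax_*=b$ and $\mathrm{SadVal}\le0$. At $(x^t,y_*)$, the inner sum in (4) telescopes to $c_\nu(c_\mu-\alpha_T^\mu)=c_\mu c_\nu$. □

## 3 Chains for the Nuclear Norm

### 3.1 Preliminaries

The first lemma is a standard fact of Dvoretzky type (cf. Figiel et al., 1977).

**Lemma 3.** *There is an absolute constant $K\ge1$ with the following property. Whenever $N\le q\le N(N+1)/2$, some $q$-dimensional space $\mathcal E$ of symmetric $N\times N$ matrices satisfies*
$$
\|u\|_{\rm op}\le K\sqrt q\,N^{-1}\|u\|_F\quad\forall u\in\mathcal E.
$$

*Proof.* For $q>N^2/16$, any subspace will do with $K=4$. Otherwise $N\ge16$. Let $G$ be a standard Gaussian linear mapping from $\mathbb R^q$ to the Euclidean space of symmetric matrices.

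For unit vectors $\xi$ and $v$, the variable $\langle G\xi,vv^T\rangle$ is standard normal. A union bound over $\frac14$-nets of the two spheres shows that, with probability greater than $1/2$, $\|G\xi\|_{\rm op}\le O(1)\sqrt q\|\xi\|_2$ for all $\xi$.

With probability at least $1-e^{-2}$, the least singular value of $G$ is at least $\sqrt{N(N+1)/2}-\sqrt q-2\ge N/4$ (Davidson and Szarek, 2001, Theorem II.13). Take for $\mathcal E$ the range of a $G$ with both properties. □

The second lemma replaces a density by one supported on a much smaller subspace. For a given family of matrices, the mean values almost do not change, while the matrices of mean zero shrink.

**Lemma 4.** *There is an absolute integer $B\ge16$ with the following property. Let $N=Br$, let $\rho\preceq\frac2NI$ be an $N\times N$ density, and let $\mathcal F$ be a linear space of symmetric $N\times N$ matrices with $\dim\mathcal F\le r$. Then there exist an orthoprojector $\Pi$ of rank $r$ and a density $\sigma$ with $\frac1{2r}\Pi\preceq\sigma\preceq\frac3{2r}\Pi$ such that for all $F\in\mathcal F$*
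$$
\|\Pi F\Pi\|_{\rm op}\le|\langle\rho,F\rangle|+\frac{\|F\|_{\rm op}}6,\qquad|\langle\sigma-\rho,F\rangle|\le\frac{\|F\|_{\rm op}}{6\sqrt r}.\tag{6}
$$

*Proof.* 1°. Let $\eta=1/20$, $\mathcal F^+=\mathcal F+\mathbb RI$, and $W=\rho^{1/2}G$, where $G$ is a standard Gaussian $N\times r$ matrix. Fix $F\in\mathcal F^+$ with $\|F\|_{\rm op}=1$ and a unit vector $v\in\mathbb R^r$. The eigenvalues of $\rho^{1/2}F\rho^{1/2}$ are at most $2/N$ in magnitude. Therefore each of the variables
$$
v^TW^TFWv-\langle\rho,F\rangle,\qquad r^{-1/2}\big[\mathrm{Tr}(W^TFW)-r\langle\rho,F\rangle\big]
$$
has the form $\sum_i\lambda_i(g_i^2-1)$, with independent standard normal $g_i$, $\|\lambda\|_\infty\le2/N$ and $\|\lambda\|_2^2\le4/N$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2), each exceeds $\eta/4$ in magnitude with probability at most $2\exp(-O(1)N)$.

Take a $\frac14$-net of at most $9^r$ vectors $v$ and a $\frac12$-net of at most $5^{r+1}$ matrices $F$. If $B$ is large enough, the union bound yields a $W$ such that for all $F\in\mathcal F^+$
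$$
\|W^TFW-\langle\rho,F\rangle I\|_{\rm op}\le\eta\|F\|_{\rm op},\qquad\Big|\tfrac1r\mathrm{Tr}(W^TFW)-\langle\rho,F\rangle\Big|\le\frac{\eta\|F\|_{\rm op}}{\sqrt r}.\tag{7}
$$

2°. Taking $F=I$ gives $(1-\eta)I\preceq W^TW\preceq(1+\eta)I$. Let $\Pi$ project onto the range of $W$, and let $\sigma=WW^T/\mathrm{Tr}(WW^T)$. The required bounds on $\sigma$ follow. By the first relation in (7),
$$
\|\Pi F\Pi\|_{\rm op}\le\frac{|\langle\rho,F\rangle|+\eta\|F\|_{\rm op}}{1-\eta}\le|\langle\rho,F\rangle|+\frac{2\eta}{1-\eta}\|F\|_{\rm op}.
$$
The second relation, applied to $F-\langle\rho,F\rangle I$, gives $|\langle\sigma-\rho,F\rangle|\le\frac{2\eta}{1-\eta}\|F\|_{\rm op}/\sqrt r$. Finally, $\frac{2\eta}{1-\eta}<\frac16$. □

### 3.2 The Construction

**Proposition 5.** *For $T\le n^2/4$, the ball $\mathcal B_n$ has a $(T,c)$-chain with $c\ge O(1)\sqrt{\Lambda(n,T)/T}$.*

*Proof.* 1°. *The case $n<BT$.* Take $\mathcal E$ from Lemma 3 with $N=n$ and $q=\max[n,2T]\le BT$, and set $\kappa=K\sqrt q/n$. Select $u_j\in\mathcal E$ with $\|u_j\|_F=1/\kappa$, orthogonal to $z_1,\dots,z_j$ and to $u_1,\dots,u_{j-1}$.

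Then $\|\sum_j\xi_ju_j\|_{\rm op}\le\|\xi\|_2$, which by duality gives C.2 with $\alpha''=0$. The matrix $z_*=c\kappa^2\sum_ju_j$ has all coordinates equal to $c$, and $\|z_*\|_{\rm n}\le\sqrt n\|z_*\|_F=c\kappa\sqrt{nT}$. So C.1 holds with $c=(\kappa\sqrt{nT})^{-1}\ge O(1)\sqrt n/T$, as required.

2°. *The case $n\ge BT$: the rule.* Let $r\ge T$ and $1\le d\le T$ be integers with $rB^d\le n$. We build a chain with
$$
c\ge O(1)\sqrt{d/T}.\tag{8}
$$
The proposition follows on taking $r=T$ and $d=\min[T,\lfloor\log_B(n/T)\rfloor]$.

Split $\{1,\dots,T\}$ into consecutive nonempty *stages* $I_1,\dots,I_d$ of length at most $h=\lceil T/d\rceil$. Set
$$
\gamma=\frac1{2K\sqrt h},\qquad N_s=rB^{d-s}.
$$
We shall produce orthoprojectors $\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_d$ of ranks $N_s$, and densities $\sigma_s$ with $\frac1{2N_s}\Pi_s\preceq\sigma_s\preceq\frac3{2N_s}\Pi_s$. We start with any $\Pi_0$ of rank $N_0$ and with $\sigma_0=\Pi_0/N_0$.

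At stage $s$, write $N=N_{s-1}$. Let $\mathcal E_s$ be the $N$-dimensional space given by Lemma 3 on the range of $\Pi_{s-1}$. For $j\in I_s$, select $w_j\in\mathcal E_s$ with $\|w_j\|_F^2=N$, orthogonal to
$$
z_1,\dots,z_j,\qquad w_1,\dots,w_{j-1},\qquad I,\qquad\sigma_{s-1}.
$$
This is possible because $2T+1<16T\le N$. The rule outputs $u_j=w_j/(8K)$.

We have $\|\sum_{j\in I_s}\xi_jw_j\|_{\rm op}\le K\|\xi\|_2$. Therefore
$$
\rho_s=\sigma_{s-1}+\frac\gamma N\sum_{j\in I_s}w_j
$$
is a density with $\rho_s\preceq\frac2N\Pi_{s-1}$. Put
$$
f_j=w_j-\gamma\Pi_{s-1},\qquad j\in I_s.
$$
At the end of the stage, apply Lemma 4 on the range of $\Pi_{s-1}$, with $\rho=\rho_s$ and with $\mathcal F$ spanned by the matrices $\Pi_{s-1}f_j\Pi_{s-1}$, $j\in I_1\cup\dots\cup I_s$. There are at most $T\le N_s$ of these. The lemma provides $\Pi_s$ and $\sigma_s$.

By the orthogonality relations, for $j\in I_s$ we have
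$$
\langle\rho_s,f_j\rangle=0,\qquad\langle\rho_{l+1},f_j\rangle=\langle\sigma_l,f_j\rangle\quad(s\le l<d).\tag{9}
$$

3°. *Decay.* Fix $s$ and $\xi\in\mathbb R^T$. Let $\xi^s$ be the part of $\xi$ indexed by $I_s$, and let $F_s=\sum_{j\in I_s}\xi_jf_j$. Then
$$
\|F_s\|_{\rm op}\le(K+\gamma\sqrt h)\|\xi^s\|_2\le R:=2K\|\xi^s\|_2.
$$
Set $p_l=\|\Pi_lF_s\Pi_l\|_{\rm op}$ for $l\ge s-1$. Set also $q_{s-1}=0$, and $q_l=|\langle\sigma_l,F_s\rangle|$ for $l\ge s$. By (6), (9) and $N_{l+1}\ge16^{d-l-1}$,
$$
p_{l+1}\le q_l+\frac{p_l}6,\qquad q_{l+1}\le q_l+\frac{p_l}6\,4^{-(d-l-1)}\qquad(s-1\le l<d).
$$
We claim that
$$
p_l\le R\,2^{-(l-s+1)},\qquad q_l\le\frac R3\,2^{-(d-s)}\qquad(s-1\le l\le d).\tag{10}
$$
This is true for $l=s-1$. If it is true up to some $l<d$, then
$$
q_{l+1}\le\frac R6\,2^{-(d-s)}\sum_{i=s-1}^l2^{-(d-i-1)}\le\frac R3\,2^{-(d-s)}.
$$
Since $l-s+1\le d-s$, we also get $p_{l+1}\le(\frac13+\frac16)R\,2^{-(l-s+1)}$. This proves (10).

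4°. *Verification of C.2.* For a unit vector $v$, let $v_l=(\Pi_l-\Pi_{l+1})v$, with $\Pi_{d+1}=0$. Since $F_s=\Pi_{s-1}F_s\Pi_{s-1}$, telescoping gives
$$
|v^TF_sv|=\Big|\sum_{l=s-1}^dv_l^TF_s(\Pi_l+\Pi_{l+1})v\Big|\le4K\|\xi^s\|_2\sum_{l=s-1}^d2^{-(l-s+1)}\|v_l\|_2 .
$$
Sum over $s$ and apply the Cauchy inequality separately for each value of $l-s$. As $\sum_l\|v_l\|_2^2\le1$, we get
$$
\Big\|\sum_{j=1}^T\xi_jf_j\Big\|_{\rm op}\le8K\|\xi\|_2 .
$$
By duality, the vector with entries $\alpha_j'=\langle f_j,z\rangle/(8K)$ satisfies $\|\alpha'\|_2\le\|z\|_{\rm n}$.

The remainder is $\alpha_j''=\frac\gamma{8K}\langle\Pi_{s-1},z\rangle$ for $j\in I_s$. Its variation is at most
$$
\sum_{s=1}^{d-1}|\langle\Pi_{s-1}-\Pi_s,z\rangle|+|\langle\Pi_{d-1},z\rangle|\le\|z\|_{\rm n},
$$
because the projectors appearing here are mutually orthogonal.

5°. *Verification of C.1.* Let $\epsilon_j=\langle\sigma_d,f_j\rangle=\langle\sigma_d,w_j\rangle-\gamma$. The bound on $q_d$ in (10) holds for all $\xi$, so $\|\epsilon^s\|_2\le\frac{2K}3\,2^{-(d-s)}$. Set
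$$
\bar z=\sigma_d-\sum_{s=1}^d\frac1{N_{s-1}}\sum_{j\in I_s}\epsilon_jw_j .
$$
The $w_j$ are mutually orthogonal, so $\langle w_j,\bar z\rangle=\gamma$ for all $j$. The $s$th correction term has rank at most $N_{s-1}$ and Frobenius norm $\|\epsilon^s\|_2/\sqrt{N_{s-1}}$. Its nuclear norm is therefore at most $\|\epsilon^s\|_2$, and $\|\bar z\|_{\rm n}\le1+4K/3\le3K$.

Thus C.1 holds with $z_*=\bar z/(3K)$ and $c=\gamma/(24K^2)$, which gives (8). □

*Proof of Theorem 1.* Let $T=t+1\le2t$. For a matrix block of size $n\ge10\sqrt t$, put $n'=\lfloor n/2\rfloor\ge n/3$. Then $T\le(n')^2/4$ and $\Lambda(n',T)\ge\Lambda(n,t)/6$. A chain for $\mathcal B_{n'}$ pulls back to the block, by passing to a submatrix and, for spectahedra, applying (3). So every block has a $(T,c_\ell)$-chain with $c_\ell\ge O(1)\sqrt{\Lambda_\ell/t}$, and Lemma 2 applies. □

### 3.3 Illustration I: Strongly Concave and Smooth Problems

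Let $\mathcal X$ be a matrix block, and consider
$$
\min_{x\in\mathcal X}\max_{y\in\mathbb R^{2t+2}}\Big[\langle y,Ax-b\rangle-\frac\kappa2\|y\|_2^2\Big]=\min_{x\in\mathcal X}\frac{\|Ax-b\|_2^2}{2\kappa}.
$$
The saddle-point oracle here gives the same information as ours, and the systems in Theorem 1 are consistent. Hence, for $t\le n^2/100$, the risk is at least $O(1)L_{xy}^2\Lambda(n,t)/(\kappa t^2)$, where $L_{xy}$ bounds the norm of $A$. For $\ln n\le t\le n^{1-\delta}$, this matches the sublinear term in Proposition 6.5 of [JN], including its factor $\Omega_x=O(1)\ln n$.

If nonquadratic objectives are allowed, the bound extends to randomized methods. The next statement shows that the rate $O(1)\ln(n)/t^2$ of the fast gradient method (Nesterov, 2005) on $\mathcal B_n$ is optimal in the indicated range.

**Proposition 6.** *Let $n$ exceed an appropriate absolute constant, and let $\ln n\le t\le n^{1/6}$. Consider a randomized method which queries values and gradients at $t$ points of $\mathcal B_n$ and outputs a point of $\mathcal B_n$. There is a convex function, with gradient 1-Lipschitz from $\|\cdot\|_{\rm n}$ to $\|\cdot\|_{\rm op}$, on which the expected error of the method is at least $O(1)\ln(n)/t^2$.*

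*Proof.* Run the rule from item 2° above with $T=t+1$, $r=\lceil n^{0.9}\rceil$ and $d=\lfloor\log_B(n/r)\rfloor$, feeding it zero points. By (8), $c^2\ge O(1)\ln(n)/T$.

The space of admissible $w_j$ has dimension at least $r$. Draw $w_j$ uniformly from an orthogonal basis of this space, normalized as the rule requires. For $z\in\mathcal B_n$, the sum of $\langle w,z\rangle^2$ over this basis is at most $K^2$. Hence $\mathbf E\,\alpha_j(z)^2\le1/r$ whenever $z\in\mathcal B_n$ is determined by the earlier draws.

Put $\varepsilon=c/(6T)$, $\alpha_0\equiv c$, and
$$
\psi_i(z)=\sum_{j=1}^i\big[|\alpha_{j-1}(z)-\alpha_j(z)|-2\varepsilon\big]_+^2 .
$$
The function $\psi_T$ is convex and vanishes at $z_*$. By (5), its gradient is 32-Lipschitz.

Fix the random seed of the method and answer its $i$th query $x_i$ using $\psi_i$. Let $x_T$ be the output. Each $x_i$ depends only on the first $i-1$ draws. By Chebyshev's inequality, the event
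$$
|\alpha_j(x_i)|\le\varepsilon\quad\text{for all }i\le j\le T
$$
has probability at least $1-T^2/(r\varepsilon^2)\ge1-O(1)T^5/r\ge1/2$. On this event all answers agree with $\psi_T$, and
$$
\psi_T(x_T)\ge\frac{(c-\varepsilon-2T\varepsilon)^2}{T}\ge\frac{c^2}{4T}.
$$
Averaging over the seed, we conclude that some realization of $\psi_T/32$ has the required property. □

## 4 A Subspace Level Method

We turn to upper bounds for problem (2).

### 4.1 Assumptions and Setup

We represent the feasible set as the linear image of a convex compact set $\mathcal P$, and write $Az$ for the value of $A$ at the image of $z\in\mathcal P$. Let $\omega$ be a continuous convex function on $\mathcal P$ with $\max\omega-\min\omega\le1$, and set
$$
J=J(z,z')=\omega(z)+\omega(z')-2\omega\big(\tfrac{z+z'}2\big).
$$
We assume that there are reals $\chi\ge0$ and $\theta,\lambda\ge1$, and functions $g_y:\mathcal P\to\mathbb R_+$ indexed by unit vectors $y\in\mathbb R^m$, with the following properties. The functions $g_y$ may depend on $A$ and are used only in the analysis.

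**A.** For every orthonormal system $\{y_\tau\}$ and all $z,z'$,
$$
\sum_\tau g_{y_\tau}(z)^2\le1,\qquad\sum_\tau[g_{y_\tau}(z)-g_{y_\tau}(z')]^2\le O(1)\lambda J.
$$

**B.** For every unit vector $y$ and all $z,z'$,
$$
|\langle y,A(z-z')\rangle|\le O(1)\Big[\sqrt{\chi J}+\sqrt{\theta\lambda J}\,\big(g_y(z)+\sqrt{\lambda J}\big)\Big].
$$

By A, we have $g_y(z')\le g_y(z)+O(1)\sqrt{\lambda J}$. So it suffices to verify B with $g_y(z)+g_y(z')$ in place of $g_y(z)$.

### 4.2 The Algorithm

We first obtain $b$ by a query at the origin. A *phase* with level $\ell\ge0$ and length $T=2^h\ge2$ builds orthonormal vectors $y_0,y_1,\dots$. Its step $\tau=0,\dots,T$ is as follows.

1. Form the set $\mathcal P_\tau=\{z\in\mathcal P:\sum_{s<\tau}\langle y_s,Az-b\rangle^2\le\ell^2\}$. If it is empty, stop: $\mathrm{Opt}>\ell$.
2. Find a minimizer $z_\tau$ of $\omega$ on $\mathcal P_\tau$, and query $Az_\tau-b$.
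3. Let $r_\tau$ be the norm of the component of $Az_\tau-b$ orthogonal to $y_0,\dots,y_{\tau-1}$. If $r_\tau=0$, stop and return $z_\tau$. Otherwise write this component as $r_\tau y_\tau$, and query $A^*y_\tau$.

If the phase does not stop, it returns the average of those $T/2$ points among $z_1,\dots,z_T$ which have the smallest $r_\tau$.

The algorithm maintains a bracket containing Opt, initially $\big[\max(0,\|b\|_2-1),\,\|b\|_2\big]$. The upper end is always the best objective value found so far. For $T=2,4,8,\dots$, we run two phases of length $T$, each at the midpoint of the current bracket, and update the bracket after each phase.

**Proposition 7.** *Under assumptions A and B, the best point found in $t$ oracle calls has error at most*
$$
O(1)\Big[\frac{\sqrt\chi}t+\frac{\sqrt\theta\,\lambda\ln(t+1)}{t^{3/2}}\Big].
$$

*Proof.* 1°. Consider a phase which does not stop. The sets $\mathcal P_\tau$ are convex and nested, so for $s<\tau$ the midpoint of $z_s$ and $z_\tau$ belongs to $\mathcal P_s$. Hence
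$$
J(z_s,z_\tau)\le\omega(z_\tau)-\omega(z_s).\tag{11}
$$
Every interval $[0,\tau]$ is a union of at most $h+1$ dyadic subintervals of $[0,T]$ with disjoint interiors. Thus
$$
g_{y_\tau}(z_\tau)^2\le(h+2)\Big[g_{y_\tau}(z_0)^2+\sum_{[i,j]\text{ dyadic}}\big(g_{y_\tau}(z_j)-g_{y_\tau}(z_i)\big)^2\Big].
$$
Sum over $\tau$ and use A. By (11), the quantities $J(z_i,z_j)$ add up to at most 1 on each of the $h+1$ scales. We get
$$
\sum_{\tau=1}^Tg_{y_\tau}(z_\tau)^2\le O(1)\lambda h^2.\tag{12}
$$

2°. The vector $Az_{\tau-1}-b$ lies in the span of $y_0,\dots,y_{\tau-1}$, so
$$
r_\tau=\langle y_\tau,A(z_\tau-z_{\tau-1})\rangle .
$$
By (11) and (12), at least half of the indices $\tau\in\{1,\dots,T\}$ satisfy both $J(z_{\tau-1},z_\tau)\le4/T$ and $g_{y_\tau}(z_\tau)^2\le O(1)\lambda h^2/T$. For these indices, B gives
$$
r_\tau\le\bar r:=O(1)\big[\sqrt{\chi/T}+\sqrt\theta\,\lambda h/T\big].
$$
Now $Az_\tau-b$ is the sum of $r_\tau y_\tau$ and a vector of norm at most $\ell$, and the $y_\tau$ are orthonormal. So the objective value at the returned point is at most $\ell+\bar r\sqrt{2/T}\le\ell+\epsilon(T)$, where
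$$
\epsilon(T)=C\big[\sqrt\chi\,T^{-1}+\sqrt\theta\,\lambda\log_2(2T)\,T^{-3/2}\big]
$$
and $C\ge1$ is an absolute constant. A point returned at item 3 has value at most $\ell$.

3°. In all cases, a phase reduces the bracket length $\Delta$ to at most $\Delta/2+\epsilon(T)$. Initially $\Delta\le1\le\epsilon(1)$, and $\epsilon(T/2)\le3\epsilon(T)$. By induction, $\Delta\le6\epsilon(T)$ after the two phases of length $T$. At that moment $O(1)T$ calls have been made. □

### 4.3 Illustration II: Block Lasso

**Corollary 8.** *For problem (2) with $\|x\|=\sum_{i=1}^k\|x^i\|_2$,*
$$
\mathrm{Risk}(t)\le O(1)\Big[\frac1t+\frac{(1+\ln k)\ln(t+1)}{t^{3/2}}\Big].
$$
*If $m$ and the dimension of some block are at least $2t+2$, then also $\mathrm{Risk}(t)\ge O(1)/t$.*

*Proof.* The lower bound follows from Lemma 2, since the chain for a Euclidean ball pulls back under projection onto a block.

For the upper bound, let $\mathcal P$ consist of the pairs $z=(p,x)$, where $p$ is a probability vector and $\|x^i\|_2\le p_i$. Write $x^i=p_i\xi^i$, with $\xi^i=0$ when $p_i=0$, and $Ax=\sum_iA_ix^i$. Take $\chi=\theta=1$, $\lambda=1+\ln k$, and
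$$
\omega(z)=\frac12\sum_ip_i\|\xi^i\|_2^2+\frac1{2\lambda}\sum_ip_i\ln p_i,\qquad g_y(z)^2=\sum_ip_i\langle y,A_i\xi^i\rangle^2 .
$$
For a second point $z'$, with components $q_i,\zeta^i$ in place of $p_i,\xi^i$, put
$$
S^2=\sum_i\min[p_i,q_i]\,\|\xi^i-\zeta^i\|_2^2,\qquad H^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .
$$
The first term of $\omega$ contributes $\frac12\sum_i\frac{p_iq_i}{p_i+q_i}\|\xi^i-\zeta^i\|_2^2\ge S^2/4$ to $J$. For the second term we use the inequality
$$
a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2\qquad(a\ge0,\ a'>0).\tag{13}
$$
Applied with $a'=(p_i+q_i)/2$ and $a=p_i,q_i$, it shows that this term contributes at least $H^2/(4\lambda)$. So $S^2\le4J$ and $H^2\le4\lambda J$.

Assumption A now follows from Bessel's inequality and the bound
$$
\sum_i\|\sqrt{p_i}\,\xi^i-\sqrt{q_i}\,\zeta^i\|_2^2\le2S^2+2H^2.
$$
To verify B, write
$$
p_i\xi^i-q_i\zeta^i=\min[p_i,q_i](\xi^i-\zeta^i)+[p_i-q_i]_+\xi^i-[q_i-p_i]_+\zeta^i .
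$$
Since $[p_i-q_i]_+\le2\sqrt{p_i}\,|\sqrt{p_i}-\sqrt{q_i}|$, the Cauchy inequality gives
$$
|\langle y,A(z-z')\rangle|\le S+2H\,[g_y(z)+g_y(z')].
$$
It remains to apply Proposition 7. □

### 4.4 Illustration III: Nuclear Norm

**Corollary 9.** *Consider problem (2) on $\mathcal B_n$, with $t\le n^2/100$ and $m\ge2t+2$. If $t\le n/\ln n$, then*
$$
O(1)\frac{\sqrt{\Lambda(n,t)}}t\le\mathrm{Risk}(t)\le O(1)\frac{\sqrt{\Lambda(n,t)}}t .
$$
*For $t>n/\ln n$, the same holds with the upper bound multiplied by $\ln^2n$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, use (3) to pass to $\mathcal P=\Sigma_N$, $N=2n$, and let $\lambda=\ln N$.

1°. *Preliminaries.* For a unit vector $y$, the symmetric matrix $G_y=A^*y$ has spectral norm at most 1. For an orthonormal system $\{y_\tau\}$, Bessel's inequality gives $\sum_\tau(v^TG_{y_\tau}w)^2\le\|v\|_2^2\|w\|_2^2$. Therefore, for all matrices $U,V$,
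$$
\sum_\tau\|UG_{y_\tau}V\|_F^2\le\|U\|_F^2\|V\|_F^2.\tag{14}
$$

Given $X,X'\in\Sigma_N$, let $M=(X+X')/2$ and $D=\sqrt X-\sqrt M$. Let $(p_i,v_i)$ and $(m_j,w_j)$ be the eigenpairs of $X$ and $M$ on the range of $M$. Let $\psi$ be convex and continuous on $[0,1]$ and differentiable on $(0,1]$. Then
$$
\mathrm{Tr}[\psi(X)+\psi(X')-2\psi(M)]\ge\sum_{i,j}\langle v_i,w_j\rangle^2\big[\psi(p_i)-\psi(m_j)-\psi'(m_j)(p_i-m_j)\big].\tag{15}
$$
Indeed, the left-hand side equals this sum plus the analogous nonnegative sum for $X'$. For $\psi(s)=s\ln s$, the sum is at least $\|D\|_F^2$ by (13). The same holds with $X$ and $X'$ exchanged.

2°. *First setup.* Let $1\le\theta\le N$ and $\chi=2+\ln(N/\theta)$. Define $\psi(s)=s\ln(\theta s)-2s$ for $s\le e/\theta$, and $\psi(s)=-e/\theta$ for larger $s$. This function is convex, and $-\chi\le\mathrm{Tr}\,\psi(X)\le0$ on $\Sigma_N$. Take
$$
\omega(X)=\frac{\mathrm{Tr}\,\psi(X)}{2\chi}+\frac{\mathrm{Tr}(X\ln X)}{2\lambda},\qquad g_y(X)=\|\sqrt X\,G_y\sqrt X\|_F .
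$$
By item 1°, $\|D\|_F^2\le2\lambda J$ and $\|\sqrt X-\sqrt{X'}\|_F^2\le8\lambda J$. Together with (14), this gives A.

To verify B, let $P$ be the spectral projector of $M$ for the eigenvalues greater than $1/\theta$, and let $Q=I-P$. When $m_j\le1/\theta$, the bracket in (15) is at least $(\sqrt{p_i}-\sqrt{m_j})^2$. For $p_i\le e/\theta$ this is (13). For larger $p_i$, the bracket grows with slope $-\psi'(m_j)\ge1$, while the square grows with slope at most 1. Consequently,
$$
\|DQ\|_F^2\le2\chi J.
$$

Put $Z=(X-X')/2=X-M$. From $ZQ=\sqrt XDQ+DQ\sqrt M$ we get $\|ZQ\|_{\rm n}\le2\|DQ\|_F$. As $Z-PZP=ZQ+QZP$, it follows that
$$
|\langle G_y,Z-PZP\rangle|\le4\sqrt{2\chi J}.
$$
Further, $Z=\sqrt MD+D\sqrt M+D^2$ and $P\preceq\theta M$, whence
$$
|\langle G_y,PZP\rangle|\le2\sqrt\theta\,\|D\|_F\,\|\sqrt MG_y\sqrt M\|_F+\|D\|_F^2 .
$$
Finally, $\|\sqrt MG_y\sqrt M\|_F\le g_y(X)+2\|D\|_F$. These three bounds prove B.

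3°. *Second setup.* Take $\chi=0$, $\theta=N$, $\omega(X)=\mathrm{Tr}(X\ln X)/\lambda$ and $g_y(X)=\|G_y\sqrt X\|_F/\sqrt N$. The matrix $E=\sqrt X-\sqrt{X'}$ satisfies $\|E\|_F^2\le4\lambda J$. Assumption A follows from (14) with $U=I$, and B follows from $X-X'=\sqrt XE+E\sqrt{X'}$.

4°. *Conclusion.* The Frank–Wolfe method minimizes $\|Ax-b\|_2^2$ over the feasible set within $O(1)/t$ (Jaggi, 2013, Theorem 1), so $\mathrm{Risk}(t)\le O(1)/\sqrt t$. It remains to compare the risk with $\sqrt{\ln(1+n/t)}/t$.

- For $t\le\ln^4n$, we have $\ln n\le O(1)\ln(1+n/t)$, and MP suffices.
- For $\ln^4n\le t\le n/\ln n$, use the first setup with $\theta=t/\ln^4n$. Then $\chi\le O(1)\ln(1+n/t)$, and the second term in Proposition 7 is at most $O(1)/t$.
- For $n/\ln n<t\le n$, MP is within a factor $O(1)\sqrt{\ln n}$.
- For $t>n$, the second setup gives $O(1)\sqrt n\,\ln^2(n)/t^{3/2}$, while $\ln(1+n/t)\ge n/(2t)$. □

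## 5 Notes and Remarks

1. Selecting the vectors of a bidiagonal instance orthogonally to the past queries is the classical resisting oracle technique; see Nemirovski (1992) and, for bilinear saddle points, Ouyang and Xu (2021). To our knowledge, their Euclidean bound $1/t$ was the best lower bound available for the problems of Theorem 1. The new ingredient is Proposition 5, together with the fact that (4) tolerates a component of bounded variation.

2. For smooth convex minimization on the nuclear norm ball, the lower bounds of Guzmán and Nemirovski (2015) are tight up to logarithmic factors. Proposition 6 removes this gap in its range of $t$ and $n$. Flattening the terms of the objective near zero to handle randomized methods is an idea of Woodworth and Srebro (2016). Aguirre and Ostrovskii (2026) prove a lower bound on the spectahedron for a different, larger class: functions smooth relative to the entropy.

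3. The spectahedra of [JN] may have a prescribed block-diagonal structure, the simplex being the extreme case. Theorem 1 concerns unstructured ones, and some restriction of this kind is necessary. For simplex–simplex and simplex–ball games, Karmarkar et al. (2025, 2026) improved the rate to $t^{-3/2}$, up to logarithms. Nearly matching lower bounds are due to Kornowski and Shamir (2025); for randomized methods, see Wu and Fang (2026).

4. Section 4 owes two ideas to Karmarkar et al.: an operator rescaled by the square roots of the current weights has bounded Frobenius norm, and the drift of these weights can be amortized. The outer scheme is that of level methods (Lemaréchal et al., 1995; Ben-Tal and Nemirovski, 2005). Estimate (12) is the Rademacher–Menshov argument, and the function $\omega$ in Section 4.3 is a dilated distance-generating function in the sense of Hoda et al. (2010).

5. Our upper bounds count oracle calls only. The auxiliary problems of Section 4.2 are explicit convex programs, but they are more expensive than a prox-mapping. We do not know whether Theorem 1 extends to randomized methods, nor the exact logarithmic factors in Corollary 9 for $t>n/\ln n$.
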